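# Two-sided simple integer recourse models: convexity and the limits of approximation by perturbing the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple integer recourse function is commonly made convex by perturbing the distribution of its right-hand side. We study how well this can work when the surplus cost and the shortage cost are both positive. The technology matrix is fixed and all distributions have finite mean.

For such costs, the description of the convexifying distributions given by Klein Haneveld, Stougie and van der Vlerk is incomplete. We give a counterexample and the full description. On some exactly convex instances, every perturbation from their class has an error proportional to the total variation of the density.

We then allow every perturbation that yields a convex function. Suppose that the one-dimensional recourse function is uniformly within $\varepsilon$ of a convex function and that its density has total variation at most $V$, where $0<\varepsilon\le V\le1$. For unequal positive costs, the worst-case error of the best perturbation lies between constant multiples of $\sqrt{\varepsilon V}$ and $\sqrt{\varepsilon V}\,(1+\log(V/\varepsilon))$, with constants depending on the costs. For equal costs we prove only a lower bound, of order $\varepsilon^{2/3}V^{1/3}$. If one cost is zero, the error is at most $\varepsilon$.

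## 1 Introduction

With a fixed technology matrix $T$, having rows $T_i$, a simple integer recourse problem takes the form
$$\inf_x\{cx+\mathcal Q(x):Ax=b,\ x\in\mathbb R^{n_1}_+\},\qquad \mathcal Q(x)=\sum_{i=1}^{m_2}Q_i(T_ix).$$
Each $Q_i$ is an instance of the one-dimensional function
$$Q(z)=q^+g(z)+q^-h(z),\qquad g(z)=\mathbb E\lceil\xi-z\rceil^+,\quad h(z)=\mathbb E\lfloor\xi-z\rfloor^-.\tag{1}$$
Here $q^+,q^-\ge0$ are not both zero, and the random variable $\xi$ has finite mean. We call the model *two-sided* if both costs are positive.

In general $Q$ is not convex. Klein Haneveld, Stougie and van der Vlerk [3] introduced the class $\mathcal C$ of probability density functions (pdfs) of the form $G(s+1)-G(s)$, where $G$ is a cumulative distribution function (cdf) with finite mean. They concluded that $Q$ is convex exactly when $\xi$ has a pdf in $\mathcal C$, and this criterion is restated in [1]. By replacing a given pdf $f$ with members of $\mathcal C$, called $\alpha$-approximations, and mixing these, they reached the uniform error $(q^++q^-)|\Delta|f/8$. Here $|\Delta|f$ is the total variation of $f$.

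The shifted LP-relaxation of Romeijnders, van der Vlerk and Klein Haneveld [7] also amounts to a perturbation into $\mathcal C$. Applied to $g$ and $h$, it lowers the constant to $1/16$. In [7] its bound for totally unimodular recourse is shown to be best possible in the worst case. Sharper bounds for smooth densities appear in [5], and bounds for general convex approximations in [4]. These results bound the error by a variation of the density. We ask instead how the best perturbation compares with the best convex function *on the same instance*.

For a family $\mathcal A$ of functions, put
$$d(Q\,|\,\mathcal A)=\inf\{\|Q-\varphi-c_0\|_\infty:\varphi\in\mathcal A,\ c_0\in\mathbb R\}.$$
For fixed costs we compare three families $\mathcal P_0\subseteq\mathcal P\subseteq\mathcal G$:

- $\mathcal P_0$ consists of the functions (1) obtained from pdfs in $\mathcal C$;
- $\mathcal P$ consists of all convex functions (1), for any distribution with finite mean;
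- $\mathcal G$ consists of all finite convex functions on $\mathbb R$.

The number $d(Q\,|\,\mathcal G)$ is the degree of non-convexity proposed in [3, Section 6.4].

After the preliminaries in Section 2, we show in Section 3 that the criterion of [3] is not necessary for any two-sided pair of costs, and we correct it. Section 4 contains the lower bounds. For two-sided costs, $d(Q\,|\,\mathcal P_0)$ can be of order $|\Delta|f$ although $Q$ is convex, and $d(Q\,|\,\mathcal P)$ is not bounded by any multiple of $d(Q\,|\,\mathcal G)$. For unequal positive costs, $d(Q\,|\,\mathcal P)$ can be of the order of the geometric mean of $d(Q\,|\,\mathcal G)$ and $|\Delta|f$. Section 5 shows that, for these costs, this order is attainable up to a logarithm. Section 6 returns to $\mathcal Q$, and Section 7 states what remains open.

## 2 Preliminaries

Scaling both costs scales all errors, and replacing $(\xi,z)$ by $(-\xi,-z)$ interchanges the costs. We may therefore take
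$$q^+=p,\qquad q^-=r,\qquad p+r=1,\qquad \rho:=r/p\in[0,1].$$

### 2.1 Review

We use the formula of Louveaux and van der Vlerk [6],
$$Q(z)=p\sum_{k\ge0}\Pr\{\xi>z+k\}+r\sum_{k\ge0}\Pr\{\xi<z-k\}.\tag{2}$$
It gives
$$Q(z+1)-Q(z)+p=p\Pr\{\xi\le z\}+r\Pr\{\xi<z+1\}.\tag{3}$$

For a finite measure $\mu$ with finite first moment, let
$$R_\mu(z)=\int\big(p(t-z)^++r(t-z)^-\big)\,d\mu(t).$$
Let $\mathcal M$ be the set of probability measures with finite mean. If $\mu\in\mathcal M$ has cdf $W$, then $R_\mu$ is a continuous simple recourse function with right derivative $W-p$. The next lemma is a form of the representation theorem in [2].

**Lemma 2.1** *If $\varphi$ is convex and $Q-\varphi$ is bounded, then $\varphi=R_\mu+c_0$ for some $\mu\in\mathcal M$ and $c_0\in\mathbb R$.*

PROOF. Since $|Q(z)-pz^--rz^+|\le1+\mathbb E|\xi|$, the function $\varphi(z)-pz^--rz^+$ is bounded. Hence $W=p+\varphi'_+$ is a cdf. The integrals
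$$\int_0^z(1-W)=rz-\varphi(z)+\varphi(0),\qquad\int_{-z}^0W=pz+\varphi(0)-\varphi(-z)$$
are bounded for $z\ge0$, so its measure $\mu$ has finite mean. Finally, $\varphi$ and $R_\mu$ have the same right derivative. □

### 2.2 Generators that need not be monotone

Our examples use the formula that defines $\mathcal C$, but they allow $G$ to decrease. We write
$$\bar G(s)=pG(s)+rG(s+1).$$

**Lemma 2.2** *Let $G$ be a nonzero right-continuous step function with finitely many jumps. Assume that $G$ vanishes near $-\infty$ and that $G(s+1)\ge G(s)$ for all $s$.*

*(i) If $G(+\infty)=1$, then $f(s)=G(s+1)-G(s)$ is a pdf, and the corresponding $Q$ is a primitive of $\bar G-p$.*

*(ii) In general, let $0<V\le1$, $0<t\le V/(3|\Delta|G)$ and $z_0\in\mathbb R$. There is a piecewise constant pdf $f$, with bounded support and $|\Delta|f\le V$, for which $Q$ is a primitive of $t\bar G+B-p$. Here $B$ is a nondecreasing right-continuous step function that vanishes on $(-\infty,z_0]$.*

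PROOF. (i) We have $f\ge0$ and $\int_{-\infty}^zf=\int_z^{z+1}G$, so $f$ is a pdf. The two sums in (2) equal $\int_z^\infty(1-G)$ and $\int_{-\infty}^{z+1}G$.

(ii) Note that $0\le tG(+\infty)\le1/3$. Let $G_1$ start at zero and have $M\ge6/V$ jumps of size $(1-tG(+\infty))/M$, at consecutive integers greater than $z_0+1$. Apply (i) to $tG+G_1$ and put $B=\bar G_1$. The function $G_1(s+1)-G_1(s)$ is a constant at most $1/M$ on one interval and zero elsewhere. Thus $|\Delta|f\le2t|\Delta|G+2/M\le V$. □

## 3 Convexity properties

Definition 3.1 of [3] identifies convexity of $Q$ with convexity of both $g$ and $h$. The class $\mathcal C$ does describe the latter property, and the error bounds of [3] are not affected by what follows. The two properties are different, however.

**Example 3.1** Let $\rho>0$. Let $G$ start at zero and have the jumps in the first row below. The second row follows from the definition of $\bar G$.

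| location | $-2$ | $-3/2$ | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|---|
| jump of $G$ | $0$ | $0$ | $\rho^2$ | $\rho$ | $-\rho$ | $\rho$ | $1$ |
| jump of $\bar G/p$ | $\rho^3$ | $\rho^2$ | $0$ | $\rho+\rho^2$ | $0$ | $\rho$ | $1$ |

On the six half-unit intervals of $[-2,1)$, the function $G(s+1)-G(s)$ takes the values
$$\rho^2,\quad\rho+\rho^2,\quad0,\quad0,\quad1+\rho,\quad1,$$
and it vanishes elsewhere. Dividing it by $Z=1+\rho+\rho^2$ gives a pdf $f$.

Since $\bar G$ is nondecreasing, $Q$ is convex by Lemma 2.2(i). A cdf generating $f$ would equal $\sum_{k\ge1}f(s-k)=G(s)/Z$ almost everywhere. But $G$ jumps down at $0$, so $f\notin\mathcal C$.

For equal costs, the values of $f$ are $\frac13(1,2,0,0,2,1)$. The successive slopes of $Q$, including those on the two unbounded pieces, are $\frac16(-3,-2,-1,-1,1,1,2,3)$. ◁

The correct criterion depends on the costs.

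**Theorem 3.1** *Let $\xi$ have finite mean. Let $\beta$ be independent of $\xi$, with $\Pr\{\beta=0\}=p$ and $\Pr\{\beta=1\}=r$. Then $Q$ is convex if and only if $\xi-\beta$ has a pdf in $\mathcal C$. Equivalently, $\xi$ has a pdf $f$ such that*
$$pf(s)+rf(s+1)=W(s+1)-W(s)\quad\text{a.e.},\tag{4}$$
*where $W$ is the cdf of some $\mu\in\mathcal M$. In that case $Q=R_\mu+pr$.*

PROOF. Since $p>0$, the variable $\xi-\beta$ has a pdf exactly when $\xi$ has one, and that pdf is then the left side of (4). So the two conditions agree.

Let $Q$ be convex. By Lemma 2.1, $Q=R_\mu+c_0$, so the left side of (3) is $\int_z^{z+1}W$. Outside a countable set, the right side is $\Pr\{\xi-\beta\le z\}$. By right continuity, $\Pr\{\xi-\beta\le z\}=\int_z^{z+1}W$ for all $z$. This gives (4).

Conversely, (4) says that $\xi-\beta$ is distributed as $\psi-U$, where $\psi$ has law $\mu$ and $U$ is independent and uniform on $[0,1]$. For real $u$ we have $\mathbb E\lceil u-U\rceil=u$ and $\mathbb E\lceil u-U\rceil^+=u^+$. For non-integer $s$ we have $\lfloor s\rfloor^-=\lceil s-1\rceil^+-\lceil s\rceil+1$. Therefore
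$$\begin{aligned}Q(z)&=\mathbb E\lceil\xi-\beta-z\rceil^+-r\big(\mathbb E\lceil\xi-\beta-z\rceil+r\big)+r\\&=\mathbb E(\psi-z)^+-r\,\mathbb E(\psi-z)+pr=R_\mu(z)+pr,\end{aligned}$$
which is convex. □

Next we determine which measures $\mu$ occur. For $\rho<1$, equation (4) is solved by the usual geometric series, so for a finite measure $\mu$ we define
$$f_\mu(s)=\frac1p\sum_{k\ge0}(-\rho)^k\mu\big((s+k,s+k+1]\big).$$

**Corollary 3.1**

*(i) For every $\tilde Q\in\mathcal P$, every $s\in\mathbb R$ and every even $n\ge0$,*
$$\sum_{k=0}^n(-\rho)^k\big(\tilde Q'_+(s+k+1)-\tilde Q'_+(s+k)\big)\ge0.\tag{5}$$

*(ii) If $\rho<1$, $\mu\in\mathcal M$ and $f_\mu\ge0$ a.e., then $R_\mu+pr\in\mathcal P$.*

*(iii) If $\rho=0$, then $d(Q\,|\,\mathcal P_0)=d(Q\,|\,\mathcal P)=d(Q\,|\,\mathcal G)$.*

PROOF. For any sequence $(x_k)$ and even $n$, telescoping gives
$$\sum_{k=0}^n(-\rho)^k(px_k+rx_{k+1})=px_0+r\rho^nx_{n+1}.\tag{6}$$
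Together with (4), this proves (5) for almost all $s$. Right continuity extends it to all $s$.

In (ii), $f_\mu$ satisfies (4) and has integral $1/(p(1+\rho))=1$. Its mean is finite because $pf_\mu(s)\le W(s+1)-W(s)$ a.e. Hence Theorem 3.1 applies.

If $\rho=0$, every $R_\mu$ with $\mu\in\mathcal M$ lies in $\mathcal P_0$, so (iii) follows from Lemma 2.1. □

**Remark 3.1** The criterion of [3] remains correct for unimodal pdfs. Suppose that $Q$ is convex and that $f$ is right-continuous and unimodal with mode $s_0$. Summing (4) over integer shifts gives $\sum_{k\in\mathbb Z}f(s+k)=1$. Hence
$$G(s):=\sum_{k\ge1}f(s-k)=1-\sum_{k\ge0}f(s+k).$$
The first expression is nondecreasing for $s<s_0+1$, and the second for $s>s_0$. Moreover $\bar G=W$, so $W(s-1)\le G(s)\le W(s)$. Thus the right-continuous version of $G$ is a cdf with finite mean that generates $f$.

## 4 Lower bounds

### 4.1 Perturbations into the class $\mathcal C$

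The bounds of [3, 7] for $\mathcal P_0$ are linear in $|\Delta|f$. For two-sided costs this order cannot be improved, even on convex instances.

**Theorem 4.1** *Let $\rho>0$ and $0<V\le1$. There is a pdf $f$ with bounded support and $|\Delta|f\le V$ such that $Q$ is convex and*
$$d(Q\,|\,\mathcal P_0)\ge rV/360.$$

PROOF. The function $G$ of Example 3.1 has $|\Delta|G\le5$. Apply Lemma 2.2(ii) to it with $t=V/15$ and $z_0=3$. The resulting $Q$ is convex. Define
$$D\varphi(z)=\varphi(z-\tfrac12)-2\varphi(z)+\varphi(z+\tfrac12),\qquad\Lambda(\varphi)=D\varphi(0)-\rho D\varphi(1)+\rho^2D\varphi(2).$$
Then $\Lambda$ vanishes on affine functions, and $|\Lambda(\varphi)|\le12\|\varphi\|_\infty$.

For $k=0,1,2$, the number $DQ(k)$ is half the jump of $t\bar G$ at $k$. These jumps are $0$, $tp$ and $0$. Hence $\Lambda(Q)=-tr/2$.

Let $\tilde Q\in\mathcal P_0$ be generated by a cdf $\tilde G$, and let $\Gamma$ be a primitive of $\tilde G$. By Theorem 3.1, $\tilde Q(z)-p\Gamma(z)-r\Gamma(z+1)$ is affine. Since $\Gamma$ is convex, (6) gives
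$$\Lambda(\tilde Q)=pD\Gamma(0)+r\rho^2D\Gamma(3)\ge0.$$
Thus $\|Q-\tilde Q-c_0\|_\infty\ge tr/24=rV/360$ for every $c_0$. □

### 4.2 Arbitrary perturbations

We now construct a function $Q$ that satisfies (5) with equality and fails to be convex only on a few short intervals. Removing these defects changes the values of $Q$ very little, but it violates (5). Restoring (5) while keeping convexity requires a much larger change.

Let $\rho>0$, and define
$$a_0=0,\qquad a_{k+1}=1+a_k/\rho,\qquad\Sigma_n=a_1+\dots+a_n.$$

**Lemma 4.1** *Let $n$ be even with $a_n\ge24/\rho$. Let $0<V\le1$ and $0<t\le V/(12\Sigma_n)$. There is a piecewise constant pdf $f$ with bounded support such that*
$$|\Delta|f\le V,\qquad d(Q\,|\,\mathcal G)\le\frac{tr}{4a_n},\qquad d(Q\,|\,\mathcal P)\ge\frac{tr\rho}{96}.$$

PROOF. *The density.* Put $\ell=1/(4a_n)$ and $J_k=[k-\ell,k+\ell)$. Let $G_0$ be the right-continuous step function that starts at zero, jumps by $a_{k-1}+a_k$ at $k-\frac12$ for $k=1,\dots,n$, and jumps by $a_n$ at $n+\ell$. Set
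$$G=G_0+H,\qquad H=\sum_{k=1}^n(-1)^ka_k1_{J_k}.$$
We check that $G(s+1)\ge G(s)$.

- If $s\in J_{k-1}$ with $1\le k\le n$, then $|H(s+1)-H(s)|=a_{k-1}+a_k$, and $(s,s+1]$ contains $k-\frac12$.
- If $s\in J_n$, then $H(s+1)-H(s)=-a_n$, and $(s,s+1]$ contains $n+\ell$.
- For all other $s$, $H(s)=H(s+1)=0$.

Also $|\Delta|G\le|\Delta|G_0+|\Delta|H=4\Sigma_n$. So Lemma 2.2(ii), with $z_0=n+2$, provides $f$ and $Q$.

*A nearby convex function.* Let $\chi=\sum_{k=0}^{n-1}(-1)^k1_{J_k}$. Since $ra_{k+1}-pa_k=r$ and $n$ is even, we have $\bar H=-r\chi+pa_n1_{J_n}$. Hence
$$\bar G+r\chi=\bar G_0+pa_n1_{J_n}.\tag{7}$$
The downward jump of the last term, at $n+\ell$, cancels the jump of $\bar G_0$ there. So (7) is nondecreasing, and
$$\varphi(z)=Q(z)+tr\Big(\int_{-\infty}^z\chi-\ell\Big)$$
is convex. The integral lies in $[0,2\ell]$, so $\|Q-\varphi\|_\infty\le tr\ell$. This proves the bound on $d(Q\,|\,\mathcal G)$.

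The function (7) jumps only at points of $\frac12+\mathbb Z$, at $n-1+\ell$, and at $n-\ell$. Thus for $k=0,\dots,n+1$ the function $\varphi$ is affine on $[k-\tau_k,k+\tau_k]$, where $\tau_{n-1}=\tau_n=\ell$ and $\tau_k=\frac12$ otherwise.

*The violated inequality.* Write
$$L(X)=\sum_{k=0}^n(-\rho)^k\big(X(k+1)-X(k)\big)=\sum_{k=0}^{n+1}\lambda_kX(k).$$
The coefficients are $\lambda_0=-1$, $\lambda_k=(1+\rho)(-\rho)^{k-1}$ for $1\le k\le n$, and $\lambda_{n+1}=\rho^n$. With $S=\sum_{k=0}^{n-1}\rho^k=\rho^{n-1}a_n$, they satisfy
$$\sum_{k=0}^{n-1}|\lambda_k|\ge S,\qquad\sum_{k=0}^{n+1}|\lambda_k|\le4S,\qquad|\lambda_{n-1}|+|\lambda_n|\le4\rho^{n-2}=\frac{16S\ell}{\rho}.\tag{8}$$
Since $G(0)=G(1)=0$ and $G(n+1)=G(n+2)$, identity (6) gives $L(\bar G)=0$. Since $\lambda_k$ has sign $(-1)^{k+1}$, we have $L(\chi)\le-S$. Finally, $L$ vanishes on constants and on $B$. Therefore
$$L(\varphi'_+)\le-trS.$$

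*Distance to $\mathcal P$.* Let $\tilde Q\in\mathcal P$ and $\|\varphi-\tilde Q-c_0\|_\infty\le\delta$. By convexity, $\tilde Q'_+(k)$ lies between the difference quotients of $\tilde Q$ on $[k-\tau_k,k]$ and $[k,k+\tau_k]$. Hence
$$|\tilde Q'_+(k)-\varphi'_+(k)|\le2\delta/\tau_k.$$
By (5), $L(\tilde Q'_+)\ge0$. Using (8), we obtain
$$trS\le L(\tilde Q'_+-\varphi'_+)\le16S\delta+\frac{32S\delta}{\rho}\le\frac{48S\delta}{\rho}.$$
Thus $d(\varphi\,|\,\mathcal P)\ge tr\rho/48$. Subtracting $\|Q-\varphi\|_\infty\le tr\ell\le tr\rho/96$ completes the proof. □

**Theorem 4.2** *For every $\rho\in(0,1]$ there is a constant $c_\rho>0$ with the following property. Whenever $0<\varepsilon\le V\le1$, some piecewise constant pdf $f$ with bounded support satisfies $|\Delta|f\le V$, $d(Q\,|\,\mathcal G)\le\varepsilon$, and*
$$d(Q\,|\,\mathcal P)\ge\begin{cases}c_\rho\sqrt{\varepsilon V},&0<\rho<1,\\ c_\rho\,\varepsilon^{2/3}V^{1/3},&\rho=1.\end{cases}$$

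PROOF. We apply Lemma 4.1 with $t=\min\{\varepsilon a_n,\ V/(12\Sigma_n)\}$, which ensures $d(Q\,|\,\mathcal G)\le\varepsilon$. It remains to choose $n$ and bound $t$ from below.

For $\rho<1$, take the least even $n$ with $a_n\ge(24/\rho)\sqrt{V/\varepsilon}$. Then $n\ge4$. Since $a_{k+1}\le2a_k/\rho$ for $k\ge1$, minimality gives $a_n\le96\rho^{-3}\sqrt{V/\varepsilon}$. Since $a_k\le\rho a_{k+1}$, we have $\Sigma_n\le a_n/(1-\rho)$. Hence
$$t\ge(1-\rho)\rho^3\sqrt{\varepsilon V}/1152.$$

For $\rho=1$, we have $a_n=n$ and $\Sigma_n\le n^2$. Take the least even $n\ge24(V/\varepsilon)^{1/3}$. Then $n\le26(V/\varepsilon)^{1/3}$, so $t\ge\varepsilon^{2/3}V^{1/3}/(12\cdot26^2)$. □

## 5 An upper bound for unequal costs

To approach the lower bound, we smooth a good convex approximation of $Q$ on a short scale. The result is a function $R_\mu$ for which $f_\mu$ is only slightly negative. The next lemma, proved in the Appendix, removes the negative part.

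**Lemma 5.1** *Let $0<\rho<1$ and $\eta>0$. Suppose that $\mu\in\mathcal M$ gives mass at most $m$ to every interval of length one, and that $f_\mu\ge-\eta$ a.e. Then there is $\tilde\mu\in\mathcal M$ with $f_{\tilde\mu}\ge0$ a.e. and*
$$\|R_{\tilde\mu}-R_\mu\|_\infty\le C\eta\big(1+\log^+(m/\eta)\big)^2,$$
*where $C$ depends only on $\rho$.*

**Theorem 5.1** *Let $0<\rho<1$ and $0<\varepsilon\le V$. Suppose that $d(Q\,|\,\mathcal G)\le\varepsilon$ and that $\Pr\{s\le\xi\le s+1\}\le V$ for all $s$. Then*
$$d(Q\,|\,\mathcal P)\le C_\rho\sqrt{\varepsilon V}\,\big(1+\log(V/\varepsilon)\big),$$
*where $C_\rho$ depends only on $\rho$. The condition on $\xi$ holds if $\xi$ has a pdf with $|\Delta|f\le V$. With $V=1$ it holds for every distribution.*

PROOF. By Lemma 2.1, there is $\varphi=R_{\mu_0}+c_0$ with $\|Q-\varphi\|_\infty\le2\varepsilon$. By (3), $Q(z+1)-2Q(z)+Q(z-1)\le V$. Hence
$$\int(1-|t-z|)^+\,d\mu_0(t)=\varphi(z+1)-2\varphi(z)+\varphi(z-1)\le V+8\varepsilon\le9V.$$
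So $\mu_0$ gives mass at most $18V$ to each interval of length one.

Put $\lambda=1+\log(V/\varepsilon)$ and $\ell=\frac14\lambda\sqrt{\varepsilon/V}$. Then $\ell\le\frac12$. Let $\zeta$ be uniform on $[-\ell,\ell]$ and independent of $\xi$, and let $\mu$ be the convolution of $\mu_0$ with the law of $\zeta$. The bound $18V$ also holds for $\mu$. The integrand defining $R_{\mu_0}(z)$ is 1-Lipschitz and is affine on either side of $z$, so
$$|R_\mu(z)-R_{\mu_0}(z)|\le\ell\,\mu_0([z-\ell,z+\ell])\le18V\ell.$$

The variable $\xi+\zeta$ has a bounded pdf $f_1$. Let $Q_1$ be its function (1). Then $w=Q_1-R_\mu-c_0$ is the moving average of $Q-\varphi$ over intervals of length $2\ell$, so $w$ is Lipschitz with constant $2\varepsilon/\ell$. Differentiating (3) for $Q_1$ gives
$$pf_1(s)+rf_1(s+1)=\mu\big((s,s+1]\big)+w'(s+1)-w'(s)\quad\text{a.e.}$$
Evaluate this at $s+k$, multiply by $(-\rho)^k/p$, and sum over $k\ge0$. The left side sums to $f_1(s)\ge0$. Therefore $f_\mu\ge-\eta$ a.e., where
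$$\eta=\frac{4\varepsilon}{(p-r)\ell}=\frac{16\sqrt{\varepsilon V}}{(p-r)\lambda}.$$

Since $\eta\ge8\varepsilon$, we have $1+\log^+(18V/\eta)\le2\lambda$. Lemma 5.1 and Corollary 3.1(ii) now give
$$d(Q\,|\,\mathcal P)\le2\varepsilon+18V\ell+4C\eta\lambda^2\le C_\rho\lambda\sqrt{\varepsilon V}.$$
The assertion about densities follows from $f\le|\Delta|f/2$. □

**Remark 5.1** Disallowing additive constants costs at most a factor two. Suppose that $\|Q-\tilde Q-c_0\|_\infty\le\delta$, where $\tilde Q$ belongs to $\tilde\xi$. We have
$$\int_z^{z+1}Q=p\,\mathbb E(\xi-z)^++r\,\mathbb E(z+1-\xi)^+.$$
So $\int_z^{z+1}(Q-\tilde Q)$ tends to $p(\mathbb E\xi-\mathbb E\tilde\xi)$ at $-\infty$ and to $-r(\mathbb E\xi-\mathbb E\tilde\xi)$ at $+\infty$. Both limits are within $\delta$ of $c_0$, and zero lies between them. Hence $|c_0|\le\delta$.

## 6 The expected value function

Let $\mathcal P_i$ denote the family $\mathcal P$ for the costs of row $i$.

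**Corollary 6.1** *Let $T$ have full row rank, and consider $\mathcal Q$ on all of $\mathbb R^{n_1}$. Then $\mathcal Q$ is convex if and only if every $Q_i$ is convex. Moreover,*
$$\inf\|\mathcal Q-\tilde{\mathcal Q}-c_0\|_\infty=\sum_{i=1}^{m_2}d(Q_i\,|\,\mathcal P_i),$$
*where the infimum is over all constants $c_0$ and all convex $\tilde{\mathcal Q}$ obtained by changing the joint distribution of the right-hand side to one with finite mean.*

PROOF. The vector $Tx$ ranges over $\mathbb R^{m_2}$, and only the marginal distributions matter. A sum of functions of separate variables is convex exactly when each term is. Its uniform distance to the constants is half its oscillation, and the oscillations of the terms add. □

Under these assumptions the lower bounds of Section 4 accumulate over the rows, and dependence between the perturbed components cannot reduce them.

## 7 Concluding remarks

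When one cost is zero, perturbing the distribution loses nothing against the best convex approximation. For two-sided costs there are two separate losses. The class $\mathcal C$ omits some convexifying distributions, and this can cost a fixed fraction of the total variation bound on instances that are already convex. Using all convexifying distributions removes that loss, but the inequalities (5) remain. For unequal positive costs they make the worst-case error of order $\sqrt{\varepsilon V}$, up to a logarithm.

These losses come from requiring the approximation to be an integer recourse function with the same costs. By Lemma 2.1, the error $d(Q\,|\,\mathcal G)$ can be approached by choosing the distribution of a continuous simple recourse model directly.

Two questions are not settled here. For unequal costs, Theorems 4.2 and 5.1 differ by the factor $1+\log(V/\varepsilon)$. For equal costs the series defining $f_\mu$ has no geometric decay, and we have no upper bound to match $\varepsilon^{2/3}V^{1/3}$.

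## A Appendix

### A.1 Proof of Lemma 5.1

We remove a slowly varying fraction of $\mu$ and spread it out on two scales. The short scale compensates for the variation of the fraction, and the long scale covers the deficit $\eta$. The fraction is defined through a slowly varying majorant, a standard device in analysis.

*Kernels.* Let $K(u)=p^{-1}(-\rho)^{\lceil u\rceil-1}$ for $u>0$, and $K(u)=0$ otherwise. Then $f_\nu(s)=\int K(t-s)\,d\nu(t)$ and $\int K=1$. Write $\pi_\gamma(u)=\frac\gamma2e^{-\gamma|u|}$. Choose $\sigma\in(0,1]$ so small that $2\sigma<\log(1/\rho)$ and
$$\int|K(u)|(e^{\sigma|u|}-1)\,du\le\tfrac12.$$
Since $|uK(u)|e^{2\sigma|u|}$ is bounded, we can then choose $\kappa\in(0,\sigma]$ such that
$$|K(u)|(e^{\kappa|u|}-1)\le\tfrac14\pi_\sigma(u)\quad\text{for all }u.\tag{9}$$
Both constants depend only on $\rho$.

Let $0<\gamma\le\sigma$, and let $\nu$ be a finite measure with finite first moment. From $|\pi_\gamma(x+u)-\pi_\gamma(x)|\le(e^{\gamma|u|}-1)\pi_\gamma(x)$ we get
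$$f_{\pi_\gamma*\nu}(s)=\iint K(u)\pi_\gamma(s-t+u)\,du\,d\nu(t)\ge\tfrac12\int\pi_\gamma(s-t)\,d\nu(t).\tag{10}$$
Direct integration gives
$$R_{\pi_\gamma*\nu}(z)-R_\nu(z)=\frac1{2\gamma}\int e^{-\gamma|t-z|}\,d\nu(t).\tag{11}$$

*Construction.* Put
$$N=\kappa^{-1}\big(1+\log^+(m/\eta)\big),\qquad a=8e^4N\eta.$$
Then $N\ge1$, $1/N\le\sigma$ and $a\ge\eta$. With $I_j=[j,j+1)$, define
$$v(s)=\max_{j\in\mathbb Z}\mu(I_j)e^{-\kappa|s-j|},\qquad\theta(s)=\min\{1,a/v(s)\},\qquad d\nu=\theta\,d\mu.$$
Both $\log v$ and $\log\theta$ are $\kappa$-Lipschitz. Since $v(j)\ge\mu(I_j)$, it follows that $\nu(I_j)\le ea$ for every $j$.

Call $j$ a *peak* if $v(j)=\mu(I_j)>a$. There are finitely many peaks, and each satisfies $\nu(I_j)\ge a/e$.

Suppose that $\theta(s)<1$, and let $j$ attain the maximum defining $v(s)$. Then $a<\mu(I_j)e^{-\kappa|s-j|}\le me^{-\kappa|s-j|}$, so $|s-j|\le N$. Also $v(j)\le e^{\kappa|s-j|}v(s)=\mu(I_j)$, so $j$ is a peak. Choose a maximal set $P$ of peaks with mutual distances at least $N$. Every $s$ with $\theta(s)<1$ is then within $2N$ of $P$.

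Let $\nu_1$ be the restriction of $\nu/2$ to $\bigcup_{j\in P}I_j$, and let $\nu_0=\nu-\nu_1\ge\nu/2$. Define
$$\tilde\mu=(\mu-\nu)+\pi_\sigma*\nu_0+\pi_{1/N}*\nu_1.$$
This is a probability measure with finite mean.

*Nonnegativity.* We have $|\theta(s)-\theta(t)|\le(e^{\kappa|t-s|}-1)\theta(t)$. By (9), for almost all $s$,
$$\begin{aligned}f_{\mu-\nu}(s)&=(1-\theta(s))f_\mu(s)+\int K(t-s)\big(\theta(s)-\theta(t)\big)\,d\mu(t)\\&\ge-\eta\,1_{\{\theta(s)<1\}}-\tfrac14\int\pi_\sigma(s-t)\,d\nu(t).\end{aligned}$$
By (10) and $\nu_0\ge\nu/2$, the contribution of $\pi_\sigma*\nu_0$ makes up for the last term.

By (10) again, the contribution of $\pi_{1/N}*\nu_1$ is nonnegative everywhere. If $\theta(s)<1$, then some $I_j$ with $j\in P$ lies entirely within distance $3N$ of $s$. This contribution is then at least
$$\frac12\cdot\frac{e^{-3}}{2N}\cdot\frac a{2e}=\eta.$$
Hence $f_{\tilde\mu}\ge0$ a.e.

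*Error.* By (11),
$$0\le R_{\tilde\mu}(z)-R_\mu(z)=\frac1{2\sigma}\int e^{-\sigma|t-z|}\,d\nu_0(t)+\frac N2\int e^{-|t-z|/N}\,d\nu_1(t).$$
Since $\nu(I_j)\le ea$ for every $j$, the first term is at most $a$ times a constant depending on $\sigma$. Since the points of $P$ are at least $N$ apart, $\sum_{j\in P}e^{-|j-z|/N}\le2/(1-e^{-1})$. So the second term is at most an absolute constant times $aN$. As $aN=8e^4\eta N^2$, the lemma follows. □
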